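Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# On Local Minty Solutions and Quasimonotonicity

**Abstract.** Aussel and Hadjisavvas showed that the Minty variational inequality of a quasimonotone operator has a local solution on every nonempty weakly compact convex subset of its domain. We prove the converse for single-valued demicontinuous operators (hemicontinuous, in finite dimension) whose set of trivial solutions has thin closure. On a convex domain of dimension at least two, this condition allows any finite number of trivial solutions. On such domains we also show that a single-valued hemicontinuous operator is monotone exactly when all its constant perturbations have local Minty solutions on all two-dimensional compact convex subsets. Examples show that the converse fails for multivalued operators, for a Cantor set of zeros, and when only piecewise $C^2$ sets are tested.

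**Key Words:** Minty variational inequality, local solutions, quasimonotone operators, monotone operators, Baire category.

## 1 Introduction and Definitions

Let $X$ be a real Banach space with dual $X^*$, let $K\subseteq X$ be nonempty and convex, and let $T:K\to 2^{X^*}$. The *Minty variational inequality* on a set $C\subseteq K$ asks for $x\in C$ such that

$$\forall y\in C,\ \forall y^*\in T(y):\quad \langle y^*,y-x\rangle\ge 0. \tag{1}$$

Its solution set is written $M(T,C)$. The set $LM(T,C)$ of *local solutions* consists of the points $x$ that belong to $M(T,C\cap V)$ for some neighborhood $V$ of $x$.

Global solvability of (1) is well understood. A properly quasimonotone operator has $M(T,C)\ne\emptyset$ for every nonempty weakly compact convex $C\subseteq K$ (Ref. 1), and John proved that solvability on all compact convex subsets characterizes these operators (Ref. 2). Lassonde characterized monotone operators by the solvability of (1) for all perturbations $T-x^*$ (Ref. 3; see also Ref. 4). Quasimonotonicity itself is equivalent to the solvability of (1) on all two-point sets (see Refs. 2 and 5). Each of these characterizations uses global solutions.

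For local solutions, Aussel and Hadjisavvas proved that a quasimonotone operator has $LM(T,C)\neq\emptyset$ for every nonempty weakly compact convex $C\subseteq K$ (Ref. 6, Proposition 2.1). Their existence theorem for the Stampacchia inequality uses quasimonotonicity only through this property. It is therefore natural to ask which operators have it. To our knowledge, the question has not been considered. On the real line the property is much weaker than quasimonotonicity: it holds for $T(x)=-x$.

We show that the situation changes in dimension two and higher. For single-valued continuous operators with few zeros, the property is equivalent to quasimonotonicity, and it suffices to test planar sets (Theorem 2.1). No differentiability is required, and $K$ need not have interior points. The same method gives a local version of Lassonde's theorem for single-valued hemicontinuous operators, with no assumption on zeros (Theorem 2.2).

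Except in Example 3.1, operators are single-valued from now on. We call $(a,b)\in K\times K$ a *violating pair* if

$$\langle T(a),b-a\rangle>0>\langle T(b),b-a\rangle. \tag{2}$$

This relation is symmetric in $a$ and $b$. The operator $T$ is *quasimonotone* if it has no violating pair. It is *properly quasimonotone* if there are no $x_1,\dots,x_k\in K$ and $x\in\operatorname{co}\{x_1,\dots,x_k\}$ with $\langle T(x_i),x-x_i\rangle>0$ for all $i$. It is *demicontinuous* if it is continuous from the norm topology to the w\*-topology, and *hemicontinuous* if its restriction to each segment is demicontinuous.

The set of *trivial solutions* is

$$Z(T,K)=\{x\in K:\ \langle T(x),y-x\rangle=0\ \text{ for all } y\in K\}.$$

When $K$ has interior points, this is the zero set of $T$. A set $Z$ is called *thin* in $K$ if the pairs $(a,b)$ with $[a,b]\cap Z=\emptyset$ are dense in $K\times K$. This is the notion of intervally thin set of Ref. 7, taken relative to $K$. Two classes of examples are as follows.

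- If $K$ is not contained in a line, every countable set is thin. Indeed, for $z\in K$ off the line through $a$ and $b$, the segments $(1-t)[a,b]+tz$ are pairwise disjoint.
- If $\dim K=n$ with $2\le n<\infty$, every set of zero $(n-1)$-dimensional Hausdorff measure is thin, since its projections on hyperplanes are null.

Finally, the *restriction* of $T$ to a finite-dimensional affine subspace $A$ assigns to $x\in K\cap A$ the restriction of the functional $T(x)$ to $A-A$. In affine coordinates it is a map from a convex subset of $\mathbb R^n$ to $\mathbb R^n$. It determines the violating pairs in $A$ and the sets $LM(T,C)$ for $C\subseteq K\cap A$.

## 2 Characterization Results

We use two classical facts about a separately continuous real function $g$ on an open subset of $\mathbb R^n$.

**(F1)** For every point $a$ and every $\delta>0$, each neighborhood of $a$ contains a nonempty open set on which $|g-g(a)|<\delta$ (Ref. 8).

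**(F2)** The set of discontinuity points of $g$ has a meager projection on each coordinate hyperplane (Ref. 9).

Given a map $F$ on an open subset of $\mathbb R^n$, call a segment *regular* if each of its points is a continuity point of $F$ as a function of $n$ variables. The first lemma is needed only for discontinuous maps.

**Lemma 2.1** Let $U\subseteq\mathbb R^n$ be open and convex, and let $F:U\to\mathbb R^n$ be hemicontinuous.

(i) The set of violating pairs is empty or has nonempty interior.

(ii) The pairs $(a,b)$ such that $[a,b]$ is regular are dense in $U\times U$.

(iii) Let $n=2$, let $F$ be continuous at $p$, and let $J\subset U$ be a nondegenerate segment whose line misses $p$. Then $[p,z]$ is regular for a dense set of points $z\in J$.

*Proof:* (i) Let $(a,b)$ be violating. Then so is $(a',b')$ whenever $a',b',F(a'),F(b')$ are close enough to $a,b,F(a),F(b)$. Apply (F1) to $\|F(\cdot)-F(a)\|$ at $a$ and to $\|F(\cdot)-F(b)\|$ at $b$.

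(ii) Given $a\neq b$, take $b-a$ as a coordinate direction. By (F2), applied to the components of $F$, there are arbitrarily small translations that make $[a,b]$ regular.

(iii) Let $r\mapsto z(r)$ be an affine parametrization of the line of $J$. The map $(t,r)\mapsto p+t(z(r)-p)$ is a homeomorphism of $]0,\infty[\,\times\mathbb R$ onto an open half-plane, and it is affine in each variable. Its composition with $F$ is therefore separately continuous. By (F2), for all $z\in J$ outside a meager set, $F$ is continuous at every point of $]p,z]$. □

Call $v\in U$ a *defect point* of $F$ if $F$ is continuous at $v$, $F(v)\ne0$, and every neighborhood of $v$ contains a violating pair.

**Lemma 2.2** Let $U$ and $F$ be as in Lemma 2.1. Let $(a,b)$ be a violating pair, and let $c$ be the point of $[a,b]$ nearest to $a$ at which $\langle F(c),b-a\rangle=0$. If $F$ is continuous at $c$ and $F(c)\neq0$, then $c$ is a defect point of the restriction of $F$ to some plane containing $[a,b]$.

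*Proof:* The vector $w=F(c)$ is nonzero and orthogonal to $b-a$. The restriction of $F$ to the plane $c+\operatorname{span}\{b-a,w\}$ is continuous and nonzero at $c$. For $a'\in[a,c[$ we have $\langle F(a'),c-a'\rangle>0$. Put $a''=a'+tw$. For small $t>0$, hemicontinuity gives

$$\langle F(a''),c-a''\rangle>0>-t\|w\|^2=\langle F(c),c-a''\rangle .$$

Thus $(a'',c)$ is violating, and $a''$ can be taken arbitrarily close to $c$. □

The main step is to turn a defect point into a convex set without local solutions. We use polygons in which only one vertex can be a local solution. A small modification near that vertex makes the Minty inequality fail there at an arbitrarily small distance, and Baire's theorem produces the required set.

**Proposition 2.1** Let $U\subseteq\mathbb R^2$ be open and convex, let $F:U\to\mathbb R^2$ be hemicontinuous, and let $v_0$ be a defect point of $F$. Then every neighborhood of $v_0$ contains a compact convex set $C\subset U$ with nonempty interior such that $LM(F,C)=\emptyset$.

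*Proof:* Choose orthonormal coordinates $(s,u)$ in which $F_2(v_0)>0$. Then $F_2>0$ on an open disc $Q\subseteq U$ centered at $v_0$, which we take inside the given neighborhood. Division by $F_2$ preserves hemicontinuity, continuity at $v_0$, violating pairs and local solutions. We may therefore assume that $F=(-f,1)$ on $Q$. Let $W$ be the set of defect points of this map. It contains $v_0$.

Write $s(p)$ for the abscissa of $p$, and $\sigma(p,q)$ for the slope of a nonvertical segment $[p,q]$. Then

$$\langle F(y),q-p\rangle=\big(s(q)-s(p)\big)\big(\sigma(p,q)-f(y)\big). \tag{3}$$

A violating pair is never vertical. If $s(a)<s(b)$, then $(a,b)$ is violating exactly when $f(a)<\sigma(a,b)<f(b)$.

By a *chain* we mean a sequence $(p_0,\dots,p_k)$ in $Q$, with $k\ge2$, such that:

- $p_0\in W$;
- the abscissas $s(p_i)$ and the slopes $\sigma_i=\sigma(p_{i-1},p_i)$ are strictly increasing;
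- $f<\sigma_i$ on a neighborhood of $[p_{i-1},p_i]$, for $i=1,\dots,k$.

Let $\mathcal P$ be the family of convex hulls of chains. Each member is a polygon with nonempty interior, whose lower boundary is formed by the edges $[p_{i-1},p_i]$.

*Step 1. If $P$ is the hull of a chain and $x\in P\setminus\{p_0\}$, there are points $y\in P$ arbitrarily close to $x$ with $\langle F(y),y-x\rangle<0$.*

If $x$ is not on the lower boundary, take $y$ vertically below $x$. If $x\in\,]p_{i-1},p_i]$, take $y\in[p_{i-1},x[$ and use (3).

*Step 2. For every $v\in W$ and $\varepsilon>0$, the open disc $B(v,\varepsilon)$ contains a chain $(q_0,q_1,q_2)$ such that*

$$\sigma(q_1,q_2)<f(v)+\varepsilon,\qquad \langle F(q_2),q_2-q_0\rangle<0. \tag{4}$$

Let $D\subseteq Q\cap B(v,\varepsilon)$ be an open disc centered at $v$ on which $f<f(v)+\varepsilon$. By Lemma 2.1(i) and (ii), $D$ contains a violating pair $(a,b)$ with $[a,b]$ regular and $s(a)<s(b)$. Put $m=\sigma(a,b)$, and let $q_0$ be the first point of $[a,b]$ at which $f=m$. By Lemma 2.2, $q_0\in W$.

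Since $f(b)>m$, Lemma 2.1(iii) provides $b_1\in D$, vertically above $b$ and close to it, such that $[q_0,b_1]$ is regular and

$$f(q_0)=m<\mu:=\sigma(q_0,b_1)<f(b_1).$$

Choose $q_1\in\,]q_0,b_1[$ so that $f<\mu$ on $[q_0,q_1]$. In the same way we find $b_2\in D$, vertically above $b_1$, such that $[q_1,b_2]$ is regular and

$$f(q_1)<\mu<\nu:=\sigma(q_1,b_2)<f(b_2).$$

Let $r$ be the first point of $[q_1,b_2]$ at which $f=\nu$. The slope $\sigma(q_0,r)$ lies strictly between $\mu$ and $\nu$, so $\sigma(q_0,r)<f(r)$. Hence there is $q_2\in\,]q_1,r[$ with $\sigma(q_0,q_2)<f(q_2)$.

We have $f<\mu$ on $[q_0,q_1]$ and $f<\nu$ on $[q_1,q_2]$. By regularity, these inequalities hold on neighborhoods of the two edges, so $(q_0,q_1,q_2)$ is a chain. The first inequality in (4) holds because $\nu=f(r)$ and $r\in D$. The second follows from (3). In particular, $\mathcal P\neq\emptyset$.

*Step 3. The category argument.*

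Let $\mathcal K$ be the space of nonempty compact convex subsets of $Q$, with the Hausdorff metric. It is open in the complete space of all nonempty compact convex subsets of $\mathbb R^2$. Hence the closure $\mathcal X$ of $\mathcal P$ in $\mathcal K$ is a nonempty Baire space.

For $j\ge1$, let $\mathcal O_j$ consist of the sets $C\in\mathcal K$ such that

$$\forall x\in C,\ \exists y\in\operatorname{int}C:\quad \|y-x\|<1/j\ \text{ and }\ \langle F(y),y-x\rangle<0. \tag{5}$$

For fixed $y$, the two inequalities define an open set of points $x$. If $C\in\mathcal O_j$, finitely many of these sets cover $C$, say those of $y_1,\dots,y_N\in\operatorname{int}C$. Every $C'\in\mathcal K$ close to $C$ is covered by the same sets and, being convex, contains $y_1,\dots,y_N$ in its interior. Thus $\mathcal O_j$ is open.

We claim that $\mathcal O_j\cap\mathcal X$ is dense in $\mathcal X$. Let $P$ be the hull of a chain $(p_0,\dots,p_k)$, and let

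$$0<\varepsilon<\min\{\sigma_1-f(p_0),\,1/(2j)\}.$$

Apply Step 2 with $v=p_0$, put $d=q_2-p_0$, and consider the sequence

$$(q_0,\ q_1,\ q_2,\ p_1+d,\ \dots,\ p_k+d).$$

Its slopes $\mu,\nu,\sigma_1,\dots,\sigma_k$ are strictly increasing by (4). Since $\|d\|<\varepsilon$, for small $\varepsilon$ each translated edge stays in an open subset of $Q$ on which $f<\sigma_i$. The sequence is then a chain, and its hull $P'$ is within Hausdorff distance $\varepsilon$ of $P$.

For each $x\in P'$, some $y\in P'$ satisfies the inequalities in (5): use Step 1 if $x\neq q_0$, and take $y=q_2$ if $x=q_0$. By hemicontinuity, the inequalities persist when $y$ is moved slightly toward an interior point of $P'$. Therefore $P'\in\mathcal O_j\cap\mathcal P$, which proves the claim.

By Baire's theorem, some $C\in\mathcal X$ belongs to every $\mathcal O_j$. By (5), $C$ has nonempty interior and $LM(F,C)=\emptyset$. □

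We can now prove the converse of the result of Aussel and Hadjisavvas.

**Theorem 2.1** Let $K\subseteq X$ be nonempty and convex, and let $T:K\to X^*$. Suppose that $T$ is demicontinuous, or that $K$ is finite-dimensional and $T$ is hemicontinuous. Suppose also that the closure of $Z(T,K)$ is thin in $K$. Then the following are equivalent:

(a) $T$ is quasimonotone.

(b) $LM(T,C)\ne\emptyset$ for every nonempty weakly compact convex $C\subseteq K$.

(c) $LM(T,C)\ne\emptyset$ for every two-dimensional compact convex $C\subseteq K$.

*Proof:* The implication (a)⇒(b) is contained in Proposition 2.1 of Ref. 6, and (b)⇒(c) is obvious. Suppose that (a) fails. By Lemma 2.2 and Proposition 2.1 above, (c) fails as soon as we find:

- a finite-dimensional, relatively open convex set $U\subseteq K$;
- a violating pair $(a,b)$ in $U$ such that, for the restriction $F$ of $T$ to $\operatorname{aff}U$, the segment $[a,b]$ is regular and contains no zero of $F$.

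Let $T$ be demicontinuous. Since w\*-convergent sequences are bounded, the function $(x,y)\mapsto\langle T(x),y-x\rangle$ is continuous on $K\times K$. The violating pairs thus form a relatively open set, and by thinness one of them satisfies $[a,b]\cap Z(T,K)=\emptyset$. By compactness, there are $z_1,\dots,z_N\in K$ such that, at each $x\in[a,b]$, some $\langle T(x),z_i-x\rangle$ is nonzero.

Let $P=\operatorname{co}\{a,b,z_1,\dots,z_N\}$, and let $U$ be its relative interior. Then $F$ is continuous on $P$ and has no zero on $[a,b]$. Moving $a$ and $b$ slightly toward a point of $U$ gives the required pair.

Now let $K$ be finite-dimensional and $T$ hemicontinuous, and let $U$ be the relative interior of $K$. The zeros of $F$ are the trivial solutions. Moving a violating pair slightly toward a point of $U$ gives a violating pair in $U$. By Lemma 2.1(i), $U\times U$ contains a nonempty open set of violating pairs. The pairs whose segment misses the closure of $Z(T,K)$ form an open dense subset of $U\times U$. By Lemma 2.1(ii), the intersection of these two sets contains a pair with a regular segment. □

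When $K$ has interior points, local solvability on planar sets even forces global solvability. The step (a)⇒(d) below is of a known type (compare Refs. 10 and 11), and we include its short proof.

**Corollary 2.1** Under the assumptions of Theorem 2.1, suppose that $\operatorname{int}K\ne\emptyset$. Then (a)–(c) are also equivalent to each of the following:

(d) $T$ is properly quasimonotone.

(e) $M(T,C)\neq\emptyset$ for every nonempty weakly compact convex $C\subseteq K$.

*Proof:* We have (d)⇒(e) by Ref. 1, and clearly (e)⇒(b). Suppose that (d) fails, so that $\langle T(x_i),x-x_i\rangle>0$ for all $i$, where $x=\sum\lambda_ix_i$ is a convex combination with positive weights. After a homothety with center in $\operatorname{int}K$ and ratio slightly less than 1, we may assume that all $x_i$ lie in $\operatorname{int}K$.

Keep the weights and $x_2,\dots,x_k$ fixed. By demicontinuity, or by (F1), the inequalities hold for all $x_1$ in some nonempty open set. The corresponding points $x$ also fill an open set, so by thinness we may assume that $T(x)\ne0$.

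Choose $w$ with $\langle T(x),w\rangle>0$. Since $\sum\lambda_i(x_i-x)=0$, there is $i$ with $\langle T(x),x_i-x\rangle\ge0$. Then $(x,x_i+tw)$ is violating for small $t>0$, so (a) fails. □

For affine operators, thinness can be dropped at the price of a single exceptional family.

**Corollary 2.2** Let $K\subseteq\mathbb R^n$ be convex with nonempty interior, and let $T$ be affine. Then $LM(T,C)\neq\emptyset$ for every nonempty compact convex $C\subseteq K$ if and only if $T$ is quasimonotone on $K$ or $T=-\ell\,\nabla\ell$ for some affine real function $\ell$.

*Proof:* If $T=-\ell\,\nabla\ell$, then $\langle T(y),y-x\rangle=\ell(y)(\ell(x)-\ell(y))$, so every maximizer of $|\ell|$ on $C$ is a local solution. Together with Ref. 6, this proves sufficiency.

For necessity, Theorem 2.1 applies unless $T=0$ or the zero set of $T$ is a hyperplane $\{\ell=0\}$ through some $x_0\in\operatorname{int}K$. In the latter case $T(x)=\ell(x)w$ with $w\ne0$. If $w$ is a positive multiple of $\nabla\ell$, then $T$ is monotone. If it is a negative multiple, rescaling $\ell$ gives the exceptional form.

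Otherwise $s=\ell(x)$ and $u=\langle w,x-x_0\rangle$ are coordinates on a plane through $x_0$, and

$$\langle T(y),y-x\rangle=s(y)\big(u(y)-u(x)\big).$$

Let $C\subset K$ be a small disc $s^2+u^2\le\rho^2$ in this plane. If $s(x)\ge0$ and $x$ is not the lowest point of $C$, there are $y\in C$ arbitrarily close to $x$ with $s(y)>0$ and $u(y)<u(x)$. The symmetric statement holds if $s(x)\le0$ and $x$ is not the highest point. These cases cover $C$, so $LM(T,C)=\emptyset$. □

The next result needs no assumption on zeros, and hemicontinuity suffices in every Banach space.

**Theorem 2.2** Let $K\subseteq X$ be a convex set not contained in a line, and let $T:K\to X^*$ be hemicontinuous. Then $T$ is monotone if and only if $LM(T-x^*,C)\neq\emptyset$ for every $x^*\in X^*$ and every two-dimensional compact convex $C\subseteq K$.

*Proof:* If $T$ is monotone, then each $T-x^*$ is quasimonotone and Ref. 6 applies.

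Conversely, suppose that $\langle T(b)-T(a),b-a\rangle<0$, and put $x_0^*=\tfrac12(T(a)+T(b))$. Then $(a,b)$ is violating for $T-x_0^*$. Take a nondegenerate triangle in $K$ having $a$ and $b$ as vertices. Let $U$ be its relative interior, and let $F$ be the restriction of $T-x_0^*$ to its plane.

By hemicontinuity and Lemma 2.1, $U$ contains a violating pair $(a',b')$ with $[a',b']$ regular. Let $c$ be the first zero of $\langle F(\cdot),b'-a'\rangle$ on this segment. Choose a vector $\xi\neq F(c)$ orthogonal to $b'-a'$. Replacing $F$ by $F-\xi$ affects neither (2) for this pair nor the point $c$. By Lemma 2.2, $c$ is a defect point of $F-\xi$.

Extend $\xi$ to $x_1^*\in X^*$ by the Hahn–Banach theorem. Proposition 2.1 gives a two-dimensional compact convex $C\subset U$ with $LM(T-x_0^*-x_1^*,C)=\emptyset$. □

The restriction on the dimension is necessary: every constant perturbation of $T(x)=-x$ has a local solution on every compact interval of $\mathbb R$.

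## 3 Examples

All three examples have $K=\mathbb R^2$. The first shows that Theorem 2.1 does not extend to upper semicontinuous multivalued operators, and that thinness cannot be omitted.

**Example 3.1** Let $\varphi(x)=\min\{x_1,x_2\}$ and $T(x)=\operatorname{co}\{e_i: x_i=\varphi(x)\}$. This operator is upper semicontinuous, with compact convex values not containing $0$. The pair $(e_2,e_1)$ is violating.

Let $x$ minimize $\varphi$ on a nonempty compact set $C$. If $y\in C$ is close to $x$ and $y_i=\varphi(y)$, then $x_i=\varphi(x)\le y_i$. Hence $x\in LM(T,C)$. The single-valued continuous operator $|x_1-x_2|\,T(x)$, whose zero set is a line, has the same violating pair and retains these local solutions.

The other two examples use the Cantor set $\Gamma$ and the Cantor function $\gamma$, extended to $\mathbb R$ by constants. Changing the $k$th ternary digit of a point of $\Gamma$ from 0 to 2 increases the point by $2\cdot3^{-k}$ and increases $\gamma$ by $2^{-k}$. This gives two properties.

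**(G1)** If $\gamma$ is constant on no right neighborhood of $z$, then $(\gamma(s)-\gamma(z))/(s-z)\to\infty$ along some sequence of points $s\in\Gamma$ decreasing to $z$. The analogous statement holds on the left.

**(G2)** If $z\in\Gamma$ and $\gamma$ is constant on a right neighborhood of $z$, then the left derivative of $\gamma$ at $z$ is $+\infty$.

For a nonempty compact convex $C\subset\mathbb R^2$, let $\psi:[\alpha,\beta]\to\mathbb R$ be the continuous convex function whose graph is the lower boundary of $C$. Put $x(s)=(s,\psi(s))$, $\psi'_-(\alpha)=-\infty$ and $\psi'_+(\beta)=+\infty$.

The operators below are nonnegative multiples of a field $(-f,1)$. Call $z\in[\alpha,\beta]$ *right-good* if $\langle T(y),y-x(z)\rangle\ge0$ for all $y\in C$ near $x(z)$ with $s(y)>z$, and define *left-good* symmetrically. If $z$ is both, then $x(z)\in LM(T,C)$. By (3) and convexity, $z$ is right-good if $f(y)\le\psi'_+(z)$ at the points $y$ concerned, and left-good if $f(y)\geq\psi'_-(z)$ at the points concerned.

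The next example shows that condition (c) cannot be restricted to polygons or to piecewise $C^2$ sets.

**Example 3.2** Let $T(s,u)=(-\gamma(s),1)$. This is a continuous gradient map without zeros, and $((0,0),(1,\frac12))$ is a violating pair. By Theorem 2.1, some compact convex set has no local solution. Nevertheless, $LM(T,C)\neq\emptyset$ whenever $C$ is compact, convex, and bounded by finitely many arcs that are $C^2$ up to their endpoints in the arclength parameter.

Indeed, let $z$ minimize $\psi(s)-\int_0^s\gamma$ on $[\alpha,\beta]$. Then $\psi'_-(z)\le\gamma(z)\le\psi'_+(z)$. If $\gamma(z)<\psi'_+(z)$, then $z$ is right-good by continuity. If equality holds, minimality gives

$$\int_z^{z+t}\big(\gamma(s)-\gamma(z)\big)\,ds\le\psi(z+t)-\psi(z)-t\psi'_+(z)=O(t^2)\qquad(t\downarrow0).$$

Since $\gamma$ is nondecreasing, it follows that $\gamma(z+t)-\gamma(z)=O(t)$. By (G1), $\gamma$ is constant on a right neighborhood of $z$, so $z$ is again right-good. The same argument shows that $z$ is left-good.

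The last example shows that thinness cannot be replaced by total disconnectedness, even for a compact zero set of finite length.

**Example 3.3** Let $Z=\{(s,\gamma(s)):s\in\Gamma\}$. This set is homeomorphic to $\Gamma$ and lies on a rectifiable arc. Put $\delta(s)=\frac12\operatorname{dist}(s,\Gamma)$, and define a continuous function on $\mathbb R^2\setminus Z$ by

$$f(s,u)=\begin{cases}1,&u\ge\gamma(s),\\ 1+(\gamma(s)-u)/\delta(s),&\gamma(s)-\delta(s)<u<\gamma(s),\\ 2,&u\le\gamma(s)-\delta(s).\end{cases}$$

Let $T(y)=\operatorname{dist}(y,Z)\,(-f(y),1)$ off $Z$, and $T=0$ on $Z$. Then $T$ is continuous, with zero set $Z$. The points $a=(0,\frac1{18})$ and $b=(\frac19,\frac29)$ form a violating pair, since $f(a)=1$, $\sigma(a,b)=\frac32$ and $f(b)=2$. We show that $LM(T,C)\ne\emptyset$ for every nonempty compact convex $C$.

Near any point outside $Z$, the function $f$ is nonincreasing along lines with slope in $[1,2]$. Indeed, $f$ is locally constant if the abscissa of the point lies in $\Gamma$. Over a component of $\mathbb R\setminus\Gamma$, the function $\gamma$ is constant and

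$$\{f\ge1+\lambda\}=\{u+\lambda\delta(s)\le\gamma\}\qquad(0<\lambda\le1),$$

while $u+\lambda\delta(s)$ increases along such lines. Together with (3) and $1\le f\le2$, this gives, whenever $x(z)\notin Z$,

$$\psi'_+(z)\ge f(x(z))\ \Rightarrow\ z\text{ is right-good},\qquad \psi'_-(z)\le f(x(z))\ \Rightarrow\ z\text{ is left-good}. \tag{6}$$

Let $E$ be the set of $s\in\,]\alpha,\beta]$ such that $x(s)\notin Z$ and $\psi'_-(s)<f(x(s))$.

*Claim. If $E$ does not accumulate at $z$ from the right, then $z$ is right-good. If moreover $x(z)\in Z$ and $\psi'_+(z)<2$, then $\gamma$ is constant on a right neighborhood of $z$.*

We may assume that $z<\beta$. Letting $s\downarrow z$ outside $\Gamma$ gives $\psi'_+(z)\ge1$, and also $\psi'_+(z)\ge f(x(z))$ if $x(z)\notin Z$. By (6) and $f\le 2$, only the case $x(z)\in Z$, $\psi'_+(z)<2$ remains. In that case $\gamma(s)\le\psi(s)$ for all $s\in\Gamma$ slightly larger than $z$, since otherwise $s\in E$. By (G1), $\gamma$ is constant on a right neighborhood of $z$. So $f=1$ at the nearby points of $C$ to the right of $x(z)$, and the claim follows.

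For $t\in[\alpha,\beta]$, put $z_t=\sup\big(\{\alpha\}\cup(E\cap[\alpha,t])\big)$. Left continuity of $\psi'_-$ gives $\psi'_-(z_t)\le2$. Together with (6), it also shows that $z_t$ is left-good if $x(z_t)\notin Z$.

By the claim, $z=z_\beta$ is right-good. We are done unless $x(z)\in Z$ and $1<\psi'_-(z)\le2$, so assume this.

Suppose first that $\gamma$ is constant on a left neighborhood of $z$. A nearby point $y=(s,u)\in C$ with $s<z$ has $\sigma(y,x(z))\le2$. If this slope exceeds 1, then $u<\gamma(s)-(z-s)\le\gamma(s)-\delta(s)$, so $f(y)=2$. In either case $\sigma(y,x(z))\le f(y)$, and $z$ is left-good.

Otherwise, (G1) gives $t\in\,]\alpha,z[$ with $\psi(t)>\gamma(t)$ and $\psi'_-(t)>1$. Then $E$ misses a neighborhood of $t$, so $z'=z_t$ is less than $t$ and the claim applies to it. Thus $z'$ is right-good, and we are done if $z'=\alpha$ or $x(z')\notin Z$.

In the remaining case, note that $\psi'_+(z')<2$, because $E$ has a point to the right of $t$. The claim and (G2) then show that $\psi(s)>\gamma(s)$, and hence $f(x(s))=1$, for all $s$ slightly less than $z'$. Since $z'\notin E$, it is a limit from the left of points of $E$. Therefore $\psi'_-(z')\le1$, and $z'$ is left-good. Thus $LM(T,C)\neq\emptyset$ in every case.

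We close with a comparison with John's theorem (Ref. 2). That theorem requires no continuity, and a set without global solutions can be found among polytopes. Examples 3.1 and 3.2 show that neither feature carries over to local solutions. On the other hand, for the operators of Corollary 2.1, John's hypothesis can be weakened in two ways at once: the solutions need only be local, and the sets need only be planar. For the operators of Theorem 2.1, quasimonotonicity is exactly the condition under which the local solutions used in Ref. 6 exist on every weakly compact convex subset.
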